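# A Short Proof of Sufficiency for Canonical Kernel Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Tao and Feng that a subspace containing the gradients of the kernel canonical functions achieves sufficient dimension reduction. The argument consists of an orthogonal projection, a first-order condition and a change of measure. It needs no covariance operators, spectral expansions or conditional embeddings, and it dispenses with the separability and injectivity assumptions. Two conventions that are tacit in the original proof are made explicit, and examples show that the theorem is false without them.

*Keywords:* Canonical functions, Characteristic kernel, Conditional independence, Sufficient dimension reduction

## 1. Introduction

A high-dimensional predictor $X\in\mathbb R^p$ often acts on a response $Y$ through only a few linear combinations. Sufficient dimension reduction (SDR) looks for these combinations, that is, for a matrix $\boldsymbol B\in\mathbb R^{p\times d}$ such that $Y\perp\!\!\!\perp X\mid\boldsymbol B^\top X$ (Li, 1991).

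Several kernel methods address this problem. Fukumizu et al. (2004, 2009) characterize $\boldsymbol B$ through conditional covariance operators on a reproducing kernel Hilbert space (RKHS). Fukumizu and Leng (2012) avoid the resulting nonconvex optimization by differentiating kernel regression functions. Tao and Feng (2017) differentiate the canonical functions of kernel canonical correlation analysis (KCCA) instead. Their main theorem states that $\boldsymbol B^\top X$ is sufficient whenever these gradients lie in $\mathrm{Span}(\boldsymbol B)$. Its proof expresses each regression function through an inverse covariance operator, expands it in canonical functions and differentiates the series.

In this work, we prove the theorem directly from the maximization problem that defines KCCA. A residual left after conditioning on $\boldsymbol B^\top X$ is orthogonal to the canonical functions. If it were correlated with the response, it would either improve a canonical pair or supply a missing one.

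Section 2 gives the definitions, states the theorem and compares the proof with earlier arguments. Section 3 presents two examples that delimit the statement, and Section 4 concludes. Assumptions and proofs are in the Appendix.

## 2. Sufficiency of the canonical functions

### 2.1. Background

In this section, we fix the notation and recall the definitions used in the proof.

*Reproducing kernel Hilbert spaces* $\mathcal H_{\mathcal X}$ and $\mathcal H_{\mathcal Y}$ are generated by kernels $\kappa_{\mathcal X}$ and $\kappa_{\mathcal Y}$. As in Tao and Feng (2017), the kernels are centered, so all functions in these spaces have mean zero. We identify $f\in\mathcal H_{\mathcal X}$ with $f(X)$ and $g\in\mathcal H_{\mathcal Y}$ with $g(Y)$. These variables are square integrable under assumption (i) of Appendix A, since $f(x)^2\le\|f\|_{\mathcal H_{\mathcal X}}^2\kappa_{\mathcal X}(x,x)$, and likewise for $g$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\perp$ refer to $L^2(\mathbb P)$. We write $\mathcal F$ and $\mathcal G$ for the closures of $\mathcal H_{\mathcal X}$ and $\mathcal H_{\mathcal Y}$ in $L^2(\mathbb P)$.

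*Characteristic kernels* are those whose mean embedding is injective. Thus, if $\kappa_{\mathcal Y}$ is characteristic, two distributions coincide as soon as they integrate $\kappa_{\mathcal Y}(y,y)$ and give the same mean to every $g\in\mathcal H_{\mathcal Y}$. Centering does not affect this property.

*Kernel canonical correlation analysis* selects pairs $(f_h,g_h)\in\mathcal H_{\mathcal X}\times\mathcal H_{\mathcal Y}$ in succession. The $h$-th pair maximizes $\langle f,g\rangle$ subject to $\|f\|=\|g\|=1$ and to $f\perp f_j$, $g\perp g_j$ for all $j<h$. With $\rho_h=\langle f_h,g_h\rangle$, we have

$$
\langle u,v\rangle\le\rho_h\|u\|\,\|v\|\quad\text{for all }u\in\mathcal F,\ v\in\mathcal G\text{ with }u\perp f_j,\ v\perp g_j\ \ (j<h). \tag{1}
$$

For RKHS elements this is the definition. To pass to the closures, approximate $u$ and $v$ by RKHS elements and subtract from these their components along the finitely many earlier canonical functions. Since $\rho_1\ge\rho_2\ge\dots\ge0$, the set $\mathcal I=\{h:\rho_h>0\}$ is an initial segment of the indices.

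### 2.2. The theorem

The statement of Tao and Feng relies on two conventions, which we spell out.

**(C1)** *"The canonical pairs" means the full list.* No correlated pair is left over:

$$
\langle u,v\rangle=0\quad\text{for all }u\in\mathcal F,\ v\in\mathcal G\text{ with }u\perp f_h,\ v\perp g_h\ \ (h\in\mathcal I). \tag{2}
$$

By (1), this is automatic if $\inf_h\rho_h=0$, as in the usual case of a compact normalized cross-covariance operator. It is also automatic if the list ends because one of the spaces is used up. The original proof invokes (C1) when it asserts that $C_{XY}g_\perp=0$, where $C_{XY}$ is the cross-covariance operator and $g_\perp$ is the part of $g$ orthogonal to all the $g_h$.

**(C2)** *The gradient condition holds on a region along which it can be integrated.* Let $S$ be a convex Borel set with $\mathbb P(X\in S)=1$, at each point of which $f$ is differentiable. We accept "$\nabla f\in\mathrm{Span}(\boldsymbol B)$ almost surely" in any of the following senses:

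- (a) it holds at every point of $S$;
- (b) it holds Lebesgue almost everywhere on $S$, and $S$ is open;
- (c) it holds $\mathbb P_X$-almost surely, $S$ is the support of $X$, and $\nabla f$ is continuous.

With $S=\mathbb R^p$, senses (a) and (b) allow any distribution of $X$. Sense (b) includes the $\mathbb P_X$-almost sure condition when $X$ has a positive density on $S$. The original proof needs such a convention when it passes from a vanishing derivative to dependence on $\boldsymbol B^\top X$ alone.

**Theorem 1** (Tao and Feng (2017), Theorem 1)**.** *Let assumptions (i)–(v) of Appendix A hold, with conventions (C1) and (C2), and let $\kappa_{\mathcal Y}$ be characteristic. If $\nabla f_h\in\mathrm{Span}(\boldsymbol B)$ almost surely for every $h\in\mathcal I$, then $Y\perp\!\!\!\perp X\mid\boldsymbol B^\top X$.*

The proof is in Appendix B. It uses neither (iii) nor (v), and it allows unbounded kernels, infinitely many nonzero $\rho_h$, and a response in any measurable space.

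### 2.3. Further discussion

The same argument gives a criterion that does not mention gradients. It is proved in Appendix C and is not needed for Theorem 1.

**Theorem 2.** *Assume (i) and (C1). Suppose that $\kappa_{\mathcal Y}$ is characteristic and that $\mathbb E[g\mid X]\in\mathcal F$ for every $g\in\mathcal H_{\mathcal Y}$. Let $Z$ be any measurable function of $X$. Then $Y\perp\!\!\!\perp X\mid Z$ if and only if each $f_h$ with $h\in\mathcal I$ is almost surely a measurable function of $Z$.*

Hence the argument is not tied to the three senses in (C2). Any reading of "almost surely" that makes Theorem 1 true must force these $f_h$ to be functions of $\boldsymbol B^\top X$, and that is the only consequence of the gradient condition we use.

Theorem 2 also relaxes (ii), which Tao and Feng note may fail. For a bounded measurable characteristic kernel, the RKHS plus the constants is dense in $L^2$ of every probability measure (Fukumizu et al., 2009, Proposition 5). For such a $\kappa_{\mathcal X}$, the condition $\mathbb E[g\mid X]\in\mathcal F$ always holds.

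### 2.4. Comparison with related arguments

#### 2.4.1. The operator proof

The original proof is the only earlier proof of Theorem 1 known to us. Table 1 lists what is replaced.

Table 1: Ingredients of the two proofs

| Task | Tao and Feng (2017) | Appendix B |
|---|---|---|
| Use assumption (ii) | Operator identity of Fukumizu et al. (2004) and inversion of $C_{XX}$ | Orthogonal projection |
| Use the canonical pairs | Singular-pair identities, quoted by analogy with multivariate CCA | One scalar derivative in (1) |
| Reach every $g\in\mathcal H_{\mathcal Y}$ | Infinite series in $\mathcal H_{\mathcal X}$, differentiated termwise | Orthogonality to a subspace and to its complement |
| Deduce conditional independence | Embeddings of the conditional laws of $Y$ given $X=x$ | Comparison of two unconditional laws |

The last two replacements remove the main technical work. Bessel's inequality makes the canonical series converge in $L^2$, which by itself justifies neither convergence in $\mathcal H_{\mathcal X}$ nor termwise differentiation. Conditional embeddings require conditional distributions and an exceptional null set that does not depend on $g$. Neither issue arises here.

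#### 2.4.2. Maximal correlation functions

For finite alphabets, the maximal correlation functions are minimal sufficient statistics; see Xu and Zheng (2024, Proposition 2). This is the closest precedent for Theorem 2, and our proof of its "only if" part follows theirs. They read sufficiency off a singular value decomposition of the density ratio of $(X,Y)$, which need not exist in the present setting. One could decompose the conditional expectation operator instead, after showing that the KCCA pairs are its singular pairs. Our proof of Theorem 1 avoids that identification. It uses only one of the two stationarity conditions of classical CCA (Hotelling, 1936).

#### 2.4.3. Characteristic kernels and residuals

The passage from regressions on a rich class of functions of $Y$ to conditional independence appears in Fukumizu et al. (2009, Theorem 4) and Yin and Li (2011). Our change of measure adapts the proof of Proposition 5 of Fukumizu et al. (2009), which turns a function orthogonal to the RKHS into two distributions with the same embedding. Arguing through residuals and orthogonal complements in $L^2$ follows Lee et al. (2013). Our contribution is to combine these devices by testing the KCCA maximization against a bounded residual.

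## 3. Examples

In this section, we show that neither convention can be omitted. In both examples (i)–(v) hold, $\kappa_{\mathcal Y}$ is characteristic, and $\nabla f_h(X)\in\mathrm{Span}(\boldsymbol B)$ with probability one, yet the conclusion fails.

### 3.1. A list that is not full

Let $X=Y$ be standard normal on $\mathbb R^2$. Let both kernels be the centered version of

$$
e^{-(x_1-x_1')^2}+e^{-|x-x'|^2}.
$$

Before centering, the RKHS contains the RKHS of each summand (Aronszajn, 1950). The kernel is therefore characteristic, because the Gaussian kernel is. Boundedness, continuity and full support give (i), (iii) and (v), and (ii) is trivial.

Center the linearly independent functions $e^{-(x_1-k)^2}$, $k=1,2,\dots$, and orthonormalize them in $L^2$. This gives an infinite sequence of smooth pairs $f_h=g_h$ with $\rho_h=1$, each of which is a maximizer at its stage. All the gradients lie everywhere in the span of $\boldsymbol B=(1,0)^\top$. However, $Y$ and $X$ are not conditionally independent given $X_1$.

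### 3.2. A disconnected support

Let $X$ be uniform on $([-2,-1]\cup[1,2])\times[0,1]$, and let $Y=\operatorname{sign}X_1\in\{-1,1\}$. Choose a smooth function $s$ with $s(t)=\operatorname{sign}t$ for $|t|\ge1$, and put

$$
\kappa_{\mathcal X}(x,x')=s(x_1)s(x_1'),\qquad\kappa_{\mathcal Y}(y,y')=yy'.
$$

Both spaces are one-dimensional and $\mathbb E[Y\mid X]=s(X_1)$, so (i)–(v) hold. The kernel $\kappa_{\mathcal Y}$ is characteristic because a law on $\{-1,1\}$ is determined by its mean.

The full list consists of $f_1(x)=s(x_1)$ and $g_1(y)=y$. Since $\nabla f_1(X)=0$ with probability one, we may take $\boldsymbol B=(0,1)^\top$. But $Y$ is a nonconstant function of $X$ that is independent of $X_2$, so conditional independence given $X_2$ fails.

## 4. Conclusion

The sufficiency theorem of Tao and Feng follows from the maximality of the canonical pairs and the definition of a characteristic kernel, using only orthogonality in $L^2$. The proof removes two assumptions, weakens a third and applies to nonlinear reductions. It concerns the population problem only, and does not address the error caused by estimating the canonical functions or keeping only the leading ones.

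## Appendix A. Assumptions

The assumptions are those of Tao and Feng (2017), with the same numbering.

(i) Both kernels are measurable, and $\kappa_{\mathcal X}(X,X)$ and $\kappa_{\mathcal Y}(Y,Y)$ are integrable.

(ii) For each $g\in\mathcal H_{\mathcal Y}$, the regression function $\mathbb E[g\mid X=\cdot\,]$ has a version in $\mathcal H_{\mathcal X}$.

(iii) Both RKHSs are separable.

(iv) The canonical functions $f_h$ are differentiable.

(v) The covariance operator $C_{XX}$ is injective; equivalently, no nonzero element of $\mathcal H_{\mathcal X}$ has variance zero.

## Appendix B. Proof of Theorem 1

Lemma 1 records the calculus fact that the original proof takes for granted.

**Lemma 1.** *If $\nabla f\in\mathrm{Span}(\boldsymbol B)$ almost surely in one of the senses of (C2), then $f(X)$ is almost surely a measurable function of $\boldsymbol B^\top X$.*

*Proof.* We first show that $f(x)=f(x')$ whenever $x,x'\in S$ and $\boldsymbol B^\top(x-x')=0$. In case (a), this is the mean value theorem on the segment from $x$ to $x'$. Case (c) reduces to (a), because a closed set of probability one contains the support.

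In case (b), Fubini's theorem shows that on almost every chord of $S$ parallel to $x-x'$, the derivative of $f$ along the chord vanishes almost everywhere. A function that is differentiable at every point of a compact interval, with integrable derivative, is an indefinite integral of that derivative (Rudin, 1987, Theorem 7.21). So $f$ is constant on almost every such chord, and by continuity on all of them.

For measurability, take a $\sigma$-compact set $K\subset S$ with $\mathbb P(X\in K)=1$. For each real $t$, the set $E_t=\boldsymbol B^\top(K\cap\{f\le t\})$ is $\sigma$-compact and hence Borel. On $\{X\in K\}$, we have $f(X)\le t$ if and only if $\boldsymbol B^\top X\in E_t$. ∎

*Proof of Theorem 1.* Put $Z=\boldsymbol B^\top X$. Fix an event $A\in\sigma(X)$, and let

$$
w=\mathbf 1_A-\mathbb P(A\mid Z),\qquad u=\text{the orthogonal projection of }w\text{ onto }\mathcal F.
$$

The residual $w$ is orthogonal to all square integrable functions of $Z$. By Lemma 1, $\langle u,f_h\rangle=\langle w,f_h\rangle=0$ for every $h\in\mathcal I$.

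*Step 1: $u\perp g_h$ for $h\in\mathcal I$.* For any real $t$, the pair $(f_h+tu,\,g_h)$ satisfies the constraints in (1), so

$$
\rho_h+t\langle u,g_h\rangle\le\rho_h\sqrt{1+t^2\|u\|^2}.
$$

The two sides agree at $t=0$, so their derivatives there agree. This gives $\langle u,g_h\rangle=0$.

*Step 2: $w\perp\mathcal H_{\mathcal Y}$.* By Step 1, $u$ is orthogonal to the closed span of $\{g_h\}_{h\in\mathcal I}$. By (2), it is orthogonal to the orthogonal complement of that span in $\mathcal G$. Thus $u\perp\mathcal G$. For $g\in\mathcal H_{\mathcal Y}$, it follows that

$$
\langle w,g\rangle=\langle w-u,\,g\rangle=\langle w-u,\,\mathbb E[g\mid X]\rangle=0.
$$

The second equality holds because $w-u$ is a function of $X$. The third holds because $w-u\perp\mathcal F$ and, by (ii), $\mathbb E[g\mid X]\in\mathcal F$.

*Step 3: change of measure.* Since $|w|\le1$ and $\mathbb Ew=0$, the formula $d\mathbb Q=(1+w)\,d\mathbb P$ defines a probability measure with $\mathbb Q\le2\mathbb P$. By Step 2, every $g\in\mathcal H_{\mathcal Y}$ has the same mean under $\mathbb Q$ as under $\mathbb P$. As $\kappa_{\mathcal Y}$ is characteristic, $Y$ has the same law under both. So, for every $D\in\sigma(Y)$,

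$$
0=\mathbb E[w\mathbf 1_D]=\mathbb E\big[\mathbf 1_A\big(\mathbf 1_D-\mathbb P(D\mid Z)\big)\big],
$$

where the second equality is the self-adjointness of $\mathbb E[\,\cdot\mid Z]$. Since $A\in\sigma(X)$ was arbitrary, $\mathbb P(D\mid X)=\mathbb P(D\mid Z)$ almost surely. This is $Y\perp\!\!\!\perp X\mid Z$. ∎

## Appendix C. Proof of Theorem 2

*Proof.* The proof above uses the gradient condition only to make each $f_h$, $h\in\mathcal I$, a function of $Z$. It uses (ii) only to place $\mathbb E[g\mid X]$ in $\mathcal F$. It therefore proves the "if" part.

For the converse, fix $h\in\mathcal I$ and set $r=\mathbb E[g_h\mid X]-\rho_hf_h\in\mathcal F$. The computation in Step 1 shows that any element of $\mathcal F$ orthogonal to $f_1,\dots,f_h$ is orthogonal to $g_h$. Applied at stage $j<h$ with the roles of $X$ and $Y$ exchanged, it gives $g_h\perp f_j$. Together with $\langle f_h,g_h\rangle=\rho_h$, this yields $r\perp f_1,\dots,f_h$, and hence $r\perp g_h$. Therefore

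$$
\|r\|^2=\langle r,g_h\rangle-\rho_h\langle r,f_h\rangle=0.
$$

If $Y\perp\!\!\!\perp X\mid Z$, we conclude that $f_h=\rho_h^{-1}\mathbb E[g_h\mid X]=\rho_h^{-1}\mathbb E[g_h\mid Z]$ almost surely. ∎
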